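\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\ts}{\theta_{\ast}}
\newcommand{\tr}{^{\intercal}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Asymptotic Normality in Misspecified Regime-Switching Models with
Covariate-Dependent Transition Probabilities under an Optimal Mixing Condition}
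\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We prove that the maximum likelihood estimator is asymptotically
normal in misspecified Markov regime-switching models with autoregressive
dynamics and covariate-dependent transition probabilities. Pouzo, Psaradakis
and Sola (2022) obtained this conclusion when the model is correct or the fitted
predictive density has finite memory, and left the general case open. Our
restriction on dependence is the Doukhan--Massart--Rio condition, which links
the strong mixing coefficients of the data to the tail of a bound on the
complete-data score. We show that it cannot be weakened, even in a two-regime
logistic model. The log-densities need only be Lipschitz in the parameter and
almost surely differentiable at its pseudo-true value, so switching quantile
regressions are covered. Transition probabilities may vanish and the set of
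regimes may be infinite. Consistent standard errors are available under the
same assumptions.
\end{abstract}

\section{Introduction}

Since \citet{hamilton}, a common way of describing recurrent change in a time
series has been to let its parameters switch with a latent Markov chain.
Following \citet{diebold} and \citet{filardo}, the switching probabilities are
often made to depend on observed covariates, whose coefficients are then of
direct interest. Such models are rarely believed to be exact. Error
distributions are chosen for convenience, the equation for the covariates is
usually left out of the likelihood, and in quantile models the likelihood is
only a device for defining an estimator. Tests and confidence sets therefore
call for a distribution theory that survives misspecification, in the spirit of
\citet{white}.

The groundwork for such a theory is due to \citet{pps}, hereafter
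PPS.\footnote{We follow the numbering of their paper as it appears in
arXiv:1612.04932.} They assume finitely many regimes, positive transition
probabilities, twice differentiable densities, and data from a geometrically
ergodic regime-switching process. They obtain consistency, local asymptotic
normality (LAN), and a linear representation of the maximum likelihood (ML)
estimator. To pass from the representation to a normal limit, one needs a
central limit theorem for the score. Their Corollary~1 supplies it in two cases:
when the model is correct, and when the fitted predictive density depends on
finitely many lags. The second case covers mixtures but, in general, excludes
persistent regimes. In a footnote to the corollary they leave the remaining case
open, because the score is then not known to be either mixing or a martingale
difference sequence.

Our main result settles this case and identifies how much dependence can be
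allowed. Let $\alpha_n$ be the strong mixing coefficients of the data, and let
$\q_G$ be the upper quantile function of a Lipschitz constant $G$ for the
one-period complete-data log-likelihood. We show that the estimator is
asymptotically normal, with a sandwich covariance matrix, whenever
\begin{equation}\label{dmr}
\sum_{n=0}^{\infty}\int_0^{\alpha_n}\q_G(u)^2\,du<\infty .
\end{equation}
This is the condition of \citet{dmr94} for a sample mean to be asymptotically
normal. Thus hidden regimes require no extra moments and no faster mixing,
although the likelihood has infinite memory and forgets at a random rate. The
condition is optimal: for every mixing rate and every square-integrable quantile
function that violate it, we construct data for which the estimated coefficient
of a transition covariate is not $\sqrt T$-consistent. Other hypotheses of PPS
are relaxed as well. The data need not have a regime structure. The likelihood
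may have kinks, as in the quantile models of \citet{farcomeni}. The regime space
may be infinite, and positivity is required only of a multi-step kernel on an
event of positive probability.

Among earlier contributions, \citet{brr}, \citet{dmr04} and \citet{ks} prove
asymptotic normality in correctly specified models with constant transition
probabilities. With covariate-dependent transitions and correct specification,
\citet{ap} prove consistency and \citet{liliu} prove asymptotic normality. The
use of multi-step kernels to accommodate lagged regimes comes from \citet{ks}
and \citet{liliu}. Under misspecification, \citet{mf} obtain asymptotic
normality for homogeneous finite hidden Markov models, \citet{dm12} obtain
consistency on general state spaces, and \citet{pps25} study fitted mixtures.
\citet{ybs} expand the misspecified likelihood but assume a correct model for
their central limit theorem. \citet{hly} discuss misspecified latent Markov
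models for Markovian data, working with the score and Hessian under stability
conditions on their recursions. We know of no earlier result that covers hidden
regimes under (\ref{dmr}), or a misspecified regime-switching likelihood that is
not differentiable.

The proof writes each log-likelihood ratio as a stationary sum of smoothed
complete-data terms, plus a boundary error. Smoothed terms, unlike one-step
predictive scores, are bounded by $G$ itself. They are also used by
\citet{jensen}, for estimating equations in nonhomogeneous hidden Markov models.
The main technical step is a maximal inequality for such sums. The empirical
process theory for mixing observations, such as \citet{andpol}, \citet{dmr95}
and the recent preprint \citet{emp}, is not directly applicable, since our
summands depend on the whole data sequence. We decompose them along random
windows, each containing a prescribed number of occasions on which the smoother
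forgets. Our contribution concerns the hidden regimes, and no novelty is claimed
for the special case of a single regime. The final step follows the classical
argument for Lipschitz M-estimators \citep[Theorem~5.23]{vdv}.

Section~\ref{sec:model} describes the model and the estimator, and
Section~\ref{sec:cons} deals with consistency. Section~\ref{sec:an} contains the
main results. Section~\ref{sec:sharp} shows that two of their hypotheses cannot
be relaxed. Proofs are in the Appendix.

We write $X_a^b=(X_a,\dots,X_b)$ and let $\F_a^b$ be the completed
$\sigma$-field that it generates. The symbols $P$, $E$, $\|\cdot\|_{L^2}$ and
$\Rightarrow$ refer to the true law of the data. The Euclidean norm is
$\|\cdot\|$, the $\ell^p$ norm of a vector is $|\cdot|_p$, and $\iota_j$ is the
$j$th unit vector. For a random variable $W\ge0$, we put
$\q_W(u)=\inf\{x\ge0:P(W>x)\le u\}$. The letter $C$ denotes finite constants
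that may change from line to line.

\section{Model and Estimation}\label{sec:model}

\subsection{Statistical Model}

The data $(X_t)_{t\in\mathbb Z}$ are strictly stationary, with values in a
Polish space $\bX$. Put $\alpha_0=1$ and
\[
\alpha_n=\sup\{|P(B\cap B')-P(B)P(B')|:B\in\F_{-\infty}^0,\ B'\in\F_n^\infty\},
\qquad n\ge1 .
\]
We assume throughout that $\alpha_n\to0$, so that every power of the shift is
ergodic.

In the fitted model, the regime $S_t$ lies in a Polish space $\bS$ carrying a
$\sigma$-finite measure $\lambda$, which is counting measure when $\bS$ is
finite. Given the past, $S_t$ has density $Q_\theta(X_{t-1},S_{t-1},\cdot)$, and
then $X_t$ has density $p_\theta(X_{t-1},S_t,\cdot)$, where
$\theta\in\Theta\subseteq\R^d$. Let
\[
f_\theta(x,s,x',s')=Q_\theta(x,s,s')\,p_\theta(x,s',x').
\]
We use only that $f$ is non-negative and jointly measurable. It need not
integrate to one, so partial likelihoods that omit the covariate equation are
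included. Define the random kernels
\[
M_t^\theta(s,ds')=f_\theta(X_{t-1},s,X_t,s')\lambda(ds'),\qquad
M_{a,b}^\theta=M_{a+1}^\theta\cdots M_b^\theta ,
\]
with $M_{a,a}^\theta$ the identity. For a kernel $M$, write
$\|M\|_\infty=\sup_sM(s,\bS)$ and $\bar M(s,\cdot)=M(s,\cdot)/M(s,\bS)$.

\begin{example}[Autoregression with Lagged Regimes]\label{ex:ar}
Let $\tilde S_t$ take finitely many values, with logit transition probabilities
driven by a covariate $Z_{t-1}$, and let
\[
Y_t-\mu(\tilde S_t)=\sum_{i=1}^k\phi_i\{Y_{t-i}-\mu(\tilde S_{t-i})\}
+\sigma(\tilde S_t)\varepsilon_t,
\]
with standard normal errors. Here $X_t=(Y_{t-k+1}^t,Z_t)$ and
$S_t=\tilde S_{t-k}^t$. This is the type of model in \citet{filardo}. The
transition matrix of $S_t$ has zero entries, which Assumption~1 of PPS excludes.
$\triangle$
\end{example}

\begin{example}[Switching Quantile Regression]\label{ex:qr}
Let $X_t=(Y_t,Z_t)$ be Euclidean with $Y_t$ scalar, let $\bS$ be finite, and let
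$Q_\theta$ be multinomial logit in $x$. For $\tau\in(0,1)$ and
$\tilde x=(1,x\tr)\tr$, use the asymmetric Laplace density
\[
p_\theta(x,s,x')=\frac{\tau(1-\tau)}{\sigma_s}
\exp\Big\{-\frac{\chi_\tau(y'-\beta_s\tr\tilde x)}{\sigma_s}\Big\},
\qquad\chi_\tau(z)=z(\tau-1\{z<0\}).
\]
This density is not intended to describe the data, and it is not everywhere
differentiable in $\beta_s$. $\triangle$
\end{example}

Our first assumption concerns a single point $\ts\in\Theta$, which will be the
pseudo-true value.

\begin{assumption}\label{a:pos}
(i) Almost surely, $M_1^{\ts}(s,\bS)>0$ for all $s$ and
$\|M_1^{\ts}\|_\infty<\infty$. (ii) There are an integer $r\ge1$, a constant
$c\in(0,1)$ and a Borel set $A\subseteq\bX^{r+1}$ with $P(X_0^r\in A)>0$ such
that, whenever $X_0^r\in A$,
\[
\bar M_{0,r}^{\ts}(s,\cdot)\ge c\,\bar M_{0,r}^{\ts}(s',\cdot)
\quad\text{for all }s,s'\in\bS .
\]
\end{assumption}

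\begin{remark}[Discussion of Assumption \ref{a:pos}]
For finite $\bS$, part (ii) holds if some product $M_{0,r}^{\ts}$ has, with
positive probability, no zero entry. One may take $r=k+1$ in
Example~\ref{ex:ar}, and $r=1$ in Example~\ref{ex:qr} and in the setting of PPS.
The assumption also holds if $\bS$ is compact, $\lambda$ is finite and non-zero,
and $f_{\ts}$ is positive and continuous in $(s,s')$. It places no tail
restriction on small transition probabilities or on ratios of densities across
regimes. It does exclude typical non-compact models, such as linear Gaussian
state space models. $\triangle$
\end{remark}

\subsection{Parameter Estimation}

Fix any initial distribution $\nu(\cdot\mid x)$ on $\bS$, not depending on
$\theta$. The log-likelihood of the stretch $X_a^b$ is
\[
L_{a,b}(\theta)=\log\int\nu(ds\mid X_a)M_{a,b}^\theta(s,\bS).
\]
An ML estimator is a measurable $\hat\theta_T$ such that, for a deterministic
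$o(1)$ term,
\begin{equation}\label{mle}
L_{0,T}(\hat\theta_T)\ge\sup_{\theta\in\Theta}L_{0,T}(\theta)-o(1).
\end{equation}

\section{Consistency}\label{sec:cons}

The distribution theory below is local and applies to any consistent ML
estimator. For completeness, we give sufficient conditions for consistency. The
argument is the subadditive one of \citet{leroux} and \citet{dmov}.

\begin{assumption}\label{a:cons}
(i) $\Theta$ is compact; (ii) for each $n$,
$\theta\mapsto\|M_{0,n}^\theta\|_\infty$ is almost surely upper
semi-continuous; (iii) $E[\sup_\theta\log^+\|M_1^\theta\|_\infty]<\infty$.
\end{assumption}

For finite $\bS$, part (ii) follows from continuity of $f_\theta$ in $\theta$.
Define
\[
\bar\ell(\theta)=\inf_{n\ge1}n^{-1}E\log\|M_{0,n}^\theta\|_\infty,\qquad
\Theta_\ast=\arg\max_{\theta\in\Theta}\bar\ell(\theta).
\]

\begin{proposition}\label{p:cons}
Under Assumption \ref{a:cons}, $\Theta_\ast$ is non-empty. If Assumption
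\ref{a:pos} also holds, then $T^{-1}L_{0,T}(\ts)\to\bar\ell(\ts)$ almost surely.
If moreover $\ts\in\Theta_\ast$, the distance from $\hat\theta_T$ to
$\Theta_\ast$ tends to zero almost surely.
\end{proposition}

\begin{proof}
See Appendix \ref{app:cons}.
\end{proof}

\section{Asymptotic Distribution Theory}\label{sec:an}

We now impose one condition on the local behavior of the model and one on the
dependence of the data.

\begin{assumption}\label{a:lip}
There are a ball $\Theta_0=\{\theta:\|\theta-\ts\|\le\delta\}\subseteq\Theta$
with $\delta>0$, a measurable $G:\bX^2\to[1,\infty)$, and jointly measurable
functions $g_\theta$ with $g_{\ts}=0$ such that, for almost every value $(x,x')$
of $(X_0,X_1)$: (i) for all $s,s'\in\bS$ and $\theta,\theta'\in\Theta_0$,
\[
f_\theta=f_{\ts}e^{g_\theta}\quad\text{and}\quad
|g_\theta-g_{\theta'}|\le G(x,x')\|\theta-\theta'\|\quad\text{at }(x,s,x',s');
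\]
(ii) $\theta\mapsto g_\theta(x,s,x',s')$ is differentiable at $\ts$ for
$\lambda\otimes\lambda$-almost every $(s,s')$.
\end{assumption}

We set $g_\theta=0$ on the exceptional set of pairs $(x,x')$. Let $\dot g$ be
the gradient at $\ts$ where it exists, and zero elsewhere. Write
$G_t=G(X_{t-1},X_t)$ and $\q_G=\q_{G_0}$.

\begin{assumption}\label{a:mix}
Condition (\ref{dmr}) holds.
\end{assumption}

\begin{remark}[Discussion of Assumptions \ref{a:lip} and \ref{a:mix}]
\label{r:dmr}
Assumption~\ref{a:lip} allows $f_\theta$ to have zeros, provided that they do
not move with $\theta$. Assumption~\ref{a:mix} implies $EG_0^2<\infty$ and
$\sum_n\alpha_n<\infty$. It holds in each of the following cases
\citep[Chapter~1 and Annex~C]{rio}: the data are $m$-dependent and
$EG_0^2<\infty$; $\alpha_n$ decays geometrically and $E[G_0^2\log G_0]<\infty$;
for some $a>2$, $EG_0^a<\infty$ and $\sum_nn^{2/(a-2)}\alpha_n<\infty$; $G$ is
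bounded and $\sum_n\alpha_n<\infty$. Nothing is assumed about the rate at which
the filter forgets, so Assumptions~5 and~8 of PPS have no counterpart here.
$\triangle$
\end{remark}

For a function $\varphi$ on $(\bX\times\bS)^2$, write
$\varphi_t=\varphi(X_{t-1},S_{t-1},X_t,S_t)$. Let $\Pi_{a,b}$ be the fitted
smoothing distribution of $S_a^b$, that is, the probability measure proportional
to $\nu(ds_a\mid X_a)\prod_{t=a+1}^bM_t^{\ts}(s_{t-1},ds_t)$. By
Lemma~\ref{l:forget} in the Appendix, it has a limit $\Pi$ as $a\to-\infty$ and
$b\to\infty$. We write $\Pi[\cdot]$ for integration over the regimes with the
data held fixed. Define
\[
\Delta_t=\Pi[\dot g_t],\qquad
H(\theta)=\lim_{T\to\infty}T^{-1}E[L_{0,T}(\ts)-L_{0,T}(\theta)],
\quad\theta\in\Theta_0 .
\]
The limit exists by Lemma~\ref{l:rep}. It is the Kullback--Leibler rate of
$\theta$ in excess of that of $\ts$.

\begin{assumption}\label{a:quad}
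$H(\ts+v)=\frac12v\tr Vv+o(\|v\|^2)$ as $v\to0$, for a symmetric positive
definite matrix $V$.
\end{assumption}

The existence of such an expansion can be checked on a one-period criterion. The
next result is a version of the missing information principle of \citet{louis}
that requires no second derivatives.

\begin{proposition}\label{p:louis}
Suppose Assumptions \ref{a:pos}, \ref{a:lip} and \ref{a:mix} hold, and let
$\cK(\theta)=-E\,\Pi[g_{\theta,0}]$. Then the series
$\cM=\sum_{k\in\mathbb Z}E\Cov_\Pi(\dot g_0,\dot g_k)$ converges absolutely, and
\[
H(\ts+v)=\cK(\ts+v)-\tfrac12v\tr\cM v+o(\|v\|^2).
\]
In particular, if $\ts$ is a local minimizer of $H$ and $\cK$ is twice
differentiable at $\ts$, Assumption~\ref{a:quad} amounts to non-singularity of
$V=\nabla^2\cK(\ts)-\cM$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:an}.
\end{proof}

We can now state the LAN property, including the central limit theorem for its
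linear term.

\begin{theorem}\label{t:lan}
Suppose Assumptions \ref{a:pos} and \ref{a:lip}--\ref{a:quad} hold.
\begin{enumerate}
\item[(a)] The process $(\Delta_t)$ is stationary with mean zero, the series
$\Sigma=\sum_{k\in\mathbb Z}E[\Delta_0\Delta_k\tr]$ converges absolutely, and
$T^{-1/2}\sum_{t=1}^T\Delta_t\Rightarrow\mathcal N(0,\Sigma)$.
\item[(b)] For every positive sequence $\epsilon_T\to0$,
\[
\bigg\|\sup_{\|v\|\le\epsilon_T}\Big|L_{0,T}(\ts+v)-L_{0,T}(\ts)
-v\tr\sum_{t=1}^T\Delta_t+\frac T2v\tr Vv\Big|\bigg\|_{L^2}
=o\big(\epsilon_T\sqrt T+\epsilon_T^2T\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:an}.
\end{proof}

The following is the main result of the paper.

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a:pos} and \ref{a:lip}--\ref{a:quad} hold and
$\hat\theta_T\to\ts$ in probability, as is the case under
Assumption~\ref{a:cons} when $\Theta_\ast=\{\ts\}$. Then
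\[
\sqrt T(\hat\theta_T-\ts)=V^{-1}T^{-1/2}\sum_{t=1}^T\Delta_t+o_P(1)
\ \Rightarrow\ \mathcal N(0,V^{-1}\Sigma V^{-1}).
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:an}.
\end{proof}

Since the sample Hessian may not exist, we estimate $V$ and $\Sigma$ from values
of the likelihood. Take integers $b=b_T\to\infty$ with $b/T\to0$, and put
$n=\lfloor T/b\rfloor$ and $\epsilon=b^{-1/2}$. For $i=1,\dots,n$, let
$\hat D_i\in\R^d$ have $j$th coordinate
\[
\tfrac12\{L_{(i-1)b,ib}(\hat\theta_T+\epsilon\iota_j)
-L_{(i-1)b,ib}(\hat\theta_T-\epsilon\iota_j)\}.
\]
Let $\hat\Sigma=n^{-1}\sum_{i=1}^n\hat D_i\hat D_i\tr$ and, with $L=L_{0,T}$,
\[
\hat V_{jk}=-\frac{L(\hat\theta_T+\epsilon\iota_j+\epsilon\iota_k)
-L(\hat\theta_T+\epsilon\iota_j)-L(\hat\theta_T+\epsilon\iota_k)
+L(\hat\theta_T)}{T\epsilon^2}.
\]

\begin{theorem}\label{t:se}
Under the assumptions of Theorem \ref{t:main}, $\hat V\to V$ and
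$\hat\Sigma\to\Sigma$ in probability. Hence, if $\Sigma$ is non-singular,
\[
\sqrt T(\hat V^{-1}\hat\Sigma\hat V^{-1})^{-1/2}(\hat\theta_T-\ts)
\Rightarrow\mathcal N(0,I).
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:an}.
\end{proof}

The studentized result for misspecified models in Corollary~1(b) of PPS uses a
kernel estimator instead. Besides finite memory, it requires more than four
moments of the score and a bandwidth of smaller order than $T^{1/4}$.
Theorem~\ref{t:se} needs no additional moments and allows any block length
$b\to\infty$ with $b=o(T)$. For a direct comparison, we specialize our results
to smooth models and geometrically mixing data.

\begin{corollary}\label{c:pps}
Suppose Assumptions \ref{a:pos} and \ref{a:lip} hold, $\alpha_n$ decays
geometrically, and $E[G_0^2\log G_0]<\infty$. Suppose $g_\theta$ is twice
continuously differentiable on $\Theta_0$, with $\|\nabla^2g_\theta\|$ bounded
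by an integrable function of $(X_0,X_1)$. If $\ts$ minimizes $H$, the matrix
$V=\nabla^2\cK(\ts)-\cM$ is non-singular, and $\hat\theta_T$ is consistent, then
the conclusions of Theorems \ref{t:lan}--\ref{t:se} hold, and
$T^{-1/2}\nabla L_{0,T}(\ts)\Rightarrow\mathcal N(0,\Sigma)$.
\end{corollary}

\begin{proof}
See Appendix \ref{app:an}.
\end{proof}

These hypotheses are met in the setting of Theorem~4 of PPS. Their Lemma~1 gives
geometric mixing, their Theorem~1 gives consistency, and their Assumptions~6
and~7 give smoothness and moments.\footnote{Their moment exponent is $2a$. We
take $a>1$, since their Assumption~8 is not defined at $a=1$.} Their
representation also requires the limiting Hessian to be invertible.
Corollary~\ref{c:pps} therefore supplies the central limit theorem that they
left open.

\begin{example}[Examples \ref{ex:ar} and \ref{ex:qr}, Continued]\label{ex:ver}
Let $\ts$ be an interior point with positive scale parameters. In
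Example~\ref{ex:ar}, the first two derivatives of $g_\theta$ are bounded by
$G=C(1+\|x\|^2+\|x'\|^2)$. Thus Assumption~\ref{a:lip} holds and, under
(\ref{dmr}), $\cK$ is twice differentiable.

In Example~\ref{ex:qr} one may take $G=C(1+\|x\|+\|x'\|)$. Suppose (\ref{dmr})
holds and that, given $Z_0$ and $(X_t)_{t\ne0}$, the variable $Y_0$ has a
continuous density bounded by a constant. Then Assumption~\ref{a:lip} holds and
$\cK$ is again twice differentiable, as shown at the end of
Appendix~\ref{app:an}.

In both examples, Theorems \ref{t:lan}--\ref{t:se} thus apply to a consistent
estimator of a minimizer $\ts$ of $H$, provided that $V$ is non-singular. For
the quantile model with geometrically mixing data, the moment requirement is
$E[\|X_0\|^2\log^+\|X_0\|]<\infty$. $\triangle$
\end{example}

\section{Sharpness of the Conditions}\label{sec:sharp}

\subsection{The Mixing Condition}

In a correctly specified model the predictive scores are martingale differences,
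and asymptotic normality can hold without any mixing rate \citep{liliu}. This is
no longer so under misspecification. Let $X_t=(Y_t,Z_t)\in\{-1,1\}\times\R$,
$\bS=\{-1,1\}$ and $\Theta=[-1,1]$, and consider the partial likelihood given by
\begin{equation}\label{logit}
Q_\theta(x,s,s')=\tfrac12\{1+s'\tanh(\theta z)\},\qquad
p_\theta(x,s',x')=\tfrac12(1+s'y'/2).
\end{equation}
The regime follows a logit in $Z_{t-1}$, and $Y_t$ reports it correctly with
probability $3/4$.

\begin{theorem}\label{t:sharp}
Let $1=\bar\alpha_0\ge\bar\alpha_1\ge\cdots$ tend to zero, and let
$\q:(0,1)\to[1,\infty)$ be non-increasing and square integrable. Suppose
$\sum_n\int_0^{\bar\alpha_n}\q(u)^2du=\infty$. Then there are stationary data,
with $(Y_t)$ i.i.d.\ and independent of $(Z_t)$, such that model (\ref{logit})
satisfies Assumptions \ref{a:pos}--\ref{a:lip} and \ref{a:quad} with
$\Theta_\ast=\{\ts\}=\{0\}$,
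\[
\alpha_n\le\bar\alpha_n\quad\text{for all }n,\qquad\q_G\le\q,
\]
and yet $\sqrt T\hat\theta_T$ is not bounded in probability for any exact
maximizer $\hat\theta_T$. The bound $\bar\alpha_n$ holds even for the
$\beta$-mixing coefficients.
\end{theorem}

\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

Thus, given the other assumptions, a bound on the mixing coefficients and a
square-integrable bound on $\q_G$ guarantee the conclusion of
Theorem~\ref{t:main} if and only if they satisfy (\ref{dmr}). For sample means,
optimality results of this kind are due to \citet{dmr94} and \citet{bradley}.

\subsection{The Positivity Condition}

Assumption~\ref{a:pos}(ii) compares the rows of a kernel in both directions.
Remark~3 of PPS asks whether LAN holds under the one-sided condition
$Q_\theta(x,s,\cdot)\ge\underline q(x)\varrho(x,\cdot)$, with $\varrho(x,\cdot)$
a probability measure. The answer is negative.

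\begin{example}[One-Sided Minorization]
Let $X_t=(Y_{1,t},Y_{2,t})$ be i.i.d.\ uniform on $[-1,1]^2$. Take
$\Theta=[-1,1]$, $\bS=\{1,2,3\}$, and $\nu$ uniform on $\{1,2\}$. Regime $3$ is
absorbing, while regimes $1$ and $2$ stay put or move to $3$ with equal
probabilities. The one-sided condition holds with $\underline q=1/2$ and
$\varrho$ the point mass at $3$. In regime $s\in\{1,2\}$, let
$p_\theta(s,\cdot)$ be the $\mathcal N(\theta\iota_s,I)$ density. In regime $3$,
use the uniform density on a square containing $[-1,1]^2$, so large that its
value $p_3$ is at most $p_\theta(s,X_t)/4$ for all $\theta$ and $s\in\{1,2\}$.
Summing over the date of absorption gives
\[
e^{L_{0,T}(\theta)}=2^{-T-1}\sum_{s=1}^2A_s(\theta)\prod_{t=1}^Tp_\theta(s,X_t),
\qquad
A_s(\theta)=1+\sum_{k=1}^T2^{k-1}\!\!\prod_{t=T-k+1}^T\frac{p_3}{p_\theta(s,X_t)}.
\]
Here $1\le A_s\le3/2$, $A_1(0)=A_2(0)$, and the derivatives of $A_s$ are bounded
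uniformly in $T$. Hence $H(\theta)=\theta^2/2$, and all our assumptions other
than \ref{a:pos}(ii) hold at $\ts=0$. However,
\[
L_{0,T}(h/\sqrt T)-L_{0,T}(0)\Rightarrow
\log\tfrac12(e^{hW_1}+e^{hW_2})-h^2/2
\]
jointly in $h$, with $W_1,W_2$ independent $\mathcal N(0,1/3)$. The limit is
almost surely not quadratic in $h$, so LAN fails.\footnote{The example also
shows that the forgetting bound in Theorem~2 of PPS needs more than the
one-sided condition. Given $X_0^T$, the probability that $S_{T+1}=1$ is
$1/(2A_1)\ge1/3$ if $S_0=1$, and zero if $S_0=2$. The example does not bear on
their main results, which assume positive transition probabilities.}
$\triangle$
\end{example}

\appendix
\section{Appendix: Proofs}

\subsection{Consistency}\label{app:cons}

\begin{proof}[Proof of Proposition \ref{p:cons}]
By Fatou's lemma, $\bar\ell$ is an infimum of upper semi-continuous functions,
so it attains its maximum. Kingman's subadditive ergodic theorem gives
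$T^{-1}\log\|M_{0,T}^{\ts}\|_\infty\to\bar\ell(\ts)$ almost surely.

Omit the superscript $\ts$, and let $t$ be the first non-negative date with
$X_t^{t+r}\in A$. For $T\ge t+r$, put
$h=\sup_s\int\bar M_{t,t+r}(s,ds')M_{t+r,T}(s',\bS)$.
Assumption~\ref{a:pos}(ii) gives
\[
c\,h\,M_{0,t+r}(s,\bS)\le M_{0,T}(s,\bS)\le h\,M_{0,t+r}(s,\bS)
\quad\text{for all }s.
\]
Therefore $\log\|M_{0,T}\|_\infty-L_{0,T}(\ts)$ lies between zero and a finite
random variable that does not depend on $T$. This proves the second claim.

Let $\theta'\notin\Theta_\ast$. By semi-continuity and monotone convergence,
there are $n$ and a neighborhood $O$ of $\theta'$ in $\Theta$ such that
$n^{-1}E\sup_{\theta\in O}\log\|M_{0,n}^\theta\|_\infty<\bar\ell(\ts)$. Split
$M_{0,T}^\theta$ into blocks of length $n$ and fewer than $n$ remaining factors.
By Assumption~\ref{a:cons}(iii), the latter contribute at most $o(T)$ to the
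logarithm of the norm. The ergodic theorem then yields
$\limsup_TT^{-1}\sup_{\theta\in O}L_{0,T}(\theta)<\bar\ell(\ts)$ almost surely.
Finitely many such neighborhoods cover the points at distance at least
$\epsilon$ from $\Theta_\ast$, and (\ref{mle}) gives the last claim.
\end{proof}

\subsection{Mixing Results}\label{app:mix}

Assumptions \ref{a:pos}, \ref{a:lip} and \ref{a:mix} are in force in Appendices
\ref{app:mix}--\ref{app:an}. Call a measurable function $g$ on
$(\bX\times\bS)^2$ a \emph{tilt} if $|g|\le\delta G$. The tilts form a convex set
containing $g_\theta$ for $\theta\in\Theta_0$. Define $M^g_{a,b}$ and
$\Pi^g_{a,b}$ by replacing $f_{\ts}$ with $f_{\ts}e^g$.

Choose $R$ such that the event
$\{X_t^{t+r}\in A,\ G_{t+1}+\dots+G_{t+r}\le R\}$ has positive probability, and
call the date $t$ \emph{good} when it occurs. For a good $t$ and every tilt,
\begin{equation}\label{tiltpos}
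\bar M^g_{t,t+r}(s,\cdot)\ge c_1\bar M^g_{t,t+r}(s',\cdot),\qquad
c_1=ce^{-4\delta R}.
\end{equation}
Put
\[
N_{i,j}=\#\{t\text{ good}:i\le t\le j-r\},\qquad
\kappa=(1-c_1^2)^{1/r},\qquad\rho_{i,j}=\kappa^{N_{i,j}}.
\]
Then $\rho_{i,j}$ is $\F_i^j$-measurable. By ergodicity, it decreases to zero
almost surely as $i\to-\infty$ or $j\to\infty$. The first lemma adapts the
forgetting argument of \citet{dmr04}.

\begin{lemma}\label{l:forget}
Almost surely, the following hold for all tilts $g$ and all
$a'\le a\le i\le j\le b\le b'$.
\begin{enumerate}
\item[(i)] If $F$ is a function of $S_i^j$ and $|F|\le1$, then
\[
|\Pi^g_{a,b}[F]-\Pi^g_{a',b}[F]|\le2\rho_{a,i},\qquad
|\Pi^g_{a,b}[F]-\Pi^g_{a,b'}[F]|\le2\rho_{j,b}.
\]
\item[(ii)] If $F$ is a function of $S_a^i$, $F'$ is a function of $S_j^b$, and
$|F|,|F'|\le1$, their covariance under $\Pi^g_{a,b}$ is at most $2\rho_{i,j}$ in
absolute value.
\item[(iii)] As $a\to-\infty$ and $b\to\infty$, the finite-dimensional marginals
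of $\Pi^g_{a,b}$ converge in total variation to those of a probability measure
$\Pi^g$. These converge in total variation to the marginals of $\Pi=\Pi^0$ as
$\sup|g|/G\to0$. The law of $(S_{t-1},S_t)$ under $\Pi$ is absolutely continuous
with respect to $\lambda\otimes\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\Pi^g_{a,b}$ the regimes form a Markov chain. With
$h_t=M^g_{t,b}(\cdot,\bS)\in(0,\infty)$, its kernel from $t$ to $u$ is
$M^g_{t,u}(s,ds')h_u(s')/h_t(s)$, which does not depend on $a$. If $t$ is good
and $u=t+r$, (\ref{tiltpos}) shows that each row of this kernel dominates
$c_1^2$ times any other row. The kernel thus contracts oscillations by the
factor $1-c_1^2$. Among the good dates counted by $N_{i,j}$, at least
$N_{i,j}/r$ are congruent modulo $r$, and their blocks of transitions are
disjoint. Hence the kernel from $i$ to $j$ contracts oscillations by the factor
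$\rho_{i,j}$. This gives (ii) and, applied between $a$ and $i$, the first
inequality in (i).

For a good $t$, the same comparison of rows shows that the law of
$(S_t,S_{t+r})$ dominates $c_1^2$ times the product of its marginals. So
conditioning a function of $S_t$ on $S_{t+r}$ contracts its essential
oscillation by $1-c_1^2$ too. By the Markov property,
$\Pi^g_{a,b}[F\mid S_b]$ has essential oscillation at most $2\rho_{j,b}$. The
law of $S_a^b$ under $\Pi^g_{a,b'}$ has a density with respect to $\Pi^g_{a,b}$
that depends only on $S_b$. This gives the second inequality in (i).

By (i), the marginals converge uniformly in $g$, and Kolmogorov's theorem
defines $\Pi^g$. If $|g|\le\epsilon G$, then
$|\log(d\Pi^g_{a,b}/d\Pi_{a,b})|\le2\epsilon\sum_{t=a+1}^bG_t$. Together with
the uniform convergence, this proves continuity at $g=0$. Absolute continuity
holds for $\Pi_{a,b}$ when $a<t-1$ and is preserved in the limit.
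\end{proof}

We use the covariance inequality of \citet[Theorem~1.1]{rio} in the following
form. If $W$ is $\F_{-\infty}^t$-measurable and $W'$ is
$\F_{t+n}^\infty$-measurable, then
\begin{equation}\label{rio}
|\Cov(W,W')|\le4\int_0^{\alpha_n}\q_{|W|}(u)\q_{|W'|}(u)\,du .
\end{equation}
Define the non-increasing sequences
\[
\Gamma_m=\int_0^{\alpha_m}\q_G(u)^2du,\qquad
e_m=\sup_{t\in\mathbb Z}E[G_t^2\rho_{0,m}].
\]
Note that $\alpha_m\le\Gamma_m$, that $\sum_m\Gamma_m<\infty$, and that
$E[G_tG_{t'}\rho_{i,i+m}]\le e_m$ for all $t,t',i$.

\begin{lemma}\label{l:sum}
$\sum_me_m<\infty$.
\end{lemma}

\begin{proof}
The sequence $\pi_m=E\rho_{0,m}$ decreases to zero. Since
$\rho_{0,3m}\le\rho_{0,m}\rho_{2m,3m}$, (\ref{rio}) gives
$\pi_{3m}\le\pi_m^2+4\alpha_m$. Choose $m_0$ with $\pi_{m_0}\le1/6$. For every
$n\ge m_0$,
\[
\sum_{m=0}^{3n+2}\pi_m\le3m_0+3\sum_{m=m_0}^n\pi_{3m}
\le3m_0+\frac12\sum_{m=0}^{3n+2}\pi_m+12\sum_m\alpha_m ,
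\]
so $\sum_m\pi_m<\infty$. Now let $k=\lfloor m/4\rfloor$. Bound $\rho_{0,m}$ by
$\rho_{0,k}$ if $t>2k$, and by $\rho_{3k,4k}$ otherwise. In either case
(\ref{rio}) applies with a gap of $k$, and yields
$e_m\le\pi_kEG_0^2+4\Gamma_k$.
\end{proof}

Let $\cC$ be the class of real sequences $\zeta=(\zeta_t)$ of the form
$\zeta_t=\lim_{a\to-\infty,\,b\to\infty}\zeta_t^{a,b}$. Here $\zeta_t^{a,b}$,
$a<t\le b$, is a measurable function of $X_a^b$, the function depending only on
$(t-a,b-t)$, and for $a'\le a$ and $b'\ge b$,
\begin{equation}\label{class}
|\zeta_t^{a,b}|\le G_t,\qquad
|\zeta_t^{a,b}-\zeta_t^{a',b}|\le2G_t\rho_{a,t-1},\qquad
|\zeta_t^{a,b}-\zeta_t^{a,b'}|\le2G_t\rho_{t,b}.
\end{equation}
These bounds extend by passage to the limit to infinite endpoints. The class is
convex and symmetric, and its members are stationary. By Lemma~\ref{l:forget},
it contains $(\Pi^g[\varphi_t])_t$ for every tilt $g$ and every $\varphi$ with
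$|\varphi|\le G$. For all $\zeta\in\cC$,
\begin{equation}\label{boundary}
\sum_{t=1}^T|\zeta_t^{0,T}-\zeta_t|\le
B_T:=2\sum_{t=1}^TG_t(\rho_{0,t-1}+\rho_{t,T}),\qquad
\|B_T\|_{L^2}\le4\sum_{m<T}e_m^{1/2}=o(\sqrt T).
\end{equation}
The last estimate follows from Lemma~\ref{l:sum} and the Cauchy--Schwarz
inequality applied to the tail of the sum.

\begin{lemma}\label{l:clt}
(i) There is a summable sequence $(\gamma_n)$ such that
$|\Cov(\zeta_0,\zeta'_n)|\le\gamma_{|n|}$ for all $\zeta,\zeta'\in\cC$.
(ii) There is a bounded function $\omega$, with $\omega(u)\to0$ as $u\to0$, such
that $\Var(\sum_{t=1}^T\zeta_t)\le T\omega(E\zeta_0^2)$ for all $\zeta\in\cC$
and all $T$. (iii) For $\zeta\in\cC$,
$T^{-1/2}\sum_{t=1}^T(\zeta_t-E\zeta_t)\Rightarrow
\mathcal N(0,\sum_{n\in\mathbb Z}\Cov(\zeta_0,\zeta_n))$.
\end{lemma}

\begin{proof}
Take $\gamma_0=EG_0^2$. For $n\ge1$, let $m=\lfloor(n-1)/3\rfloor$. Replacing
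$\zeta_0$ by $\zeta_0^{-\infty,m}$ and $\zeta'_n$ by
$(\zeta')_n^{n-1-m,\infty}$ changes their covariance by at most $Ce_m$, by
(\ref{class}). By (\ref{rio}), the new covariance is at most $4\Gamma_m$ in
absolute value. This proves (i). Part (ii) follows with
$\omega(u)=\sum_{n\in\mathbb Z}\min(\gamma_{|n|},u)$.

For (iii), fix $m\ge1$ and let
$\tilde\zeta_t=\zeta_t^{t-m,t+m}1\{G_t\le m\}$. This sequence is in $\cC$, with
approximants $\zeta_t^{a\vee(t-m),\,b\wedge(t+m)}1\{G_t\le m\}$. It is bounded
and stationary, and has summable strong mixing coefficients. Such a sequence
obeys the central limit theorem, with a possibly zero variance
\citep[Theorem~18.5.4]{il}. Moreover, $(\zeta-\tilde\zeta)/2\in\cC$ and
$E(\zeta_0-\tilde\zeta_0)^2\to0$ as $m\to\infty$. By (ii), the centered and
normalized sums of $\tilde\zeta$ converge to those of $\zeta$ in $L^2$,
uniformly in $T$. This proves (iii).
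\end{proof}

\subsection{A Maximal Inequality}\label{app:max}

\begin{lemma}\label{l:max}
For every $p\ge4$ there is a constant $C$ such that, for all $T$, all $J$ and
all $\zeta_1,\dots,\zeta_J\in\cC$,
\[
\bigg\|\max_{j\le J}\Big|\sum_{t=1}^T(\zeta_{j,t}-E\zeta_{j,t})\Big|
\bigg\|_{L^2}\le CJ^{1/p}\sqrt T .
\]
\end{lemma}

We bound the maximum by the $\ell^p$ norm and expand its square. This use of
smooth norms for dependent sums follows \citet{dedmer}; see also \citet{bigot}.
The covariance bound needed for the expansion comes from interpolation, a device
applied to mixing coefficients by \citet{bb}.

Fix $p\ge4$, and let $p'=p/(p-1)$ and $\eta=2/p\le1/2$. For $\alpha\in[0,1]$,
$u\ge0$ and a random variable $W\ge0$, put
\[
\phi_\alpha(u)=\min(u,\alpha^\eta u^{1-\eta}),\qquad
\Phi_\alpha(W)=\int_0^\infty2x\,\phi_\alpha(P(W>x))\,dx .
\]
The functional $\Phi_\alpha$ is increasing in $\alpha$ and in $W$, homogeneous
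of degree two, and at most $EW^2$. Since $\phi_\alpha$ is increasing and
subadditive,
\begin{equation}\label{Phi}
\Phi_\alpha\Big(\max_{i\le n}W_i\Big)\le\sum_{i\le n}\Phi_\alpha(W_i),\qquad
\Phi_\alpha\Big(\sum_{i\le n}W_i\Big)\le n^2\sum_{i\le n}\Phi_\alpha(W_i).
\end{equation}

\begin{lemma}\label{l:cov}
Let $D$ and $U$ be square-integrable vectors in $\R^J$, measurable with respect
to $\F_{-\infty}^t$ and $\F_{t+m}^\infty$, respectively. With $\alpha=\alpha_m$
and an absolute constant $C$,
\[
|E[D\tr U]-(ED)\tr EU|\le C\{\Phi_\alpha(|D|_{p'})+\Phi_\alpha(|U|_p)\}.
\]
\end{lemma}

\begin{proof}
Write $\mathsf c(D,U)=E[D\tr U]-(ED)\tr EU$, also for complex vectors, without
conjugation. If $|D|_2\le1$ and $|U|_2\le1$, then $|\mathsf c(D,U)|\le C\alpha$
with $C$ independent of $J$. This is the Hilbert space covariance inequality of
\citet{dp}, a consequence of Grothendieck's inequality. The complex case follows
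by taking real and imaginary parts.

Suppose next that $|D|_{p'}\le1_B$ and $|U|_p\le1_{B'}$ for events $B,B'$, and
let $u=\min\{P(B),P(B')\}$. For $0\le\Re z\le1$, define
\[
D_j(z)=\sgn(D_j)|D_j|^{p'(1-z/2)},\qquad U_j(z)=\sgn(U_j)|U_j|^{pz/2},
\]
leaving zero coordinates at zero. The function $z\mapsto\mathsf c(D(z),U(z))$ is
bounded and continuous on the strip and analytic inside it. On $\Re z=0$ we have
$|D(z)|_1\le1_B$ and $|U(z)|_\infty\le1_{B'}$, so its modulus is at most $2u$.
On $\Re z=1$ both vectors have $\ell^2$ norm at most one, so its modulus is at
most $C\alpha$. The three-lines theorem at $z=\eta$ gives
$|\mathsf c(D,U)|\le C\alpha^\eta u^{1-\eta}$. H\"older's inequality gives the
bound $2u$. Hence $|\mathsf c(D,U)|\le C\phi_\alpha(u)$.

In general, write $D=\int_0^\infty1\{|D|_{p'}>x\}D/|D|_{p'}\,dx$, and likewise
for $U$. By bilinearity,
\[
|\mathsf c(D,U)|\le C\int_0^\infty\!\!\int_0^\infty
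\phi_\alpha\big(\min\{P(|D|_{p'}>x),P(|U|_p>y)\}\big)\,dx\,dy .
\]
Use the first probability on $\{y\le x\}$ and the second on $\{x<y\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:max}]
Regard $\zeta_t=(\zeta_{1,t},\dots,\zeta_{J,t})\tr$ as a vector. The constants
below do not depend on $J$, $T$, the chosen sequences, or the indices $k$ and
$l$.

\medskip\noindent\textsc{Step 1 (Random windows).}
For $k\ge0$, let
\[
a_k(t)=\max\{a\le t-1:N_{a,t-1}\ge k\},\qquad
b_k(t)=\min\{b\ge t:N_{t,b}\ge k\}.
\]
Put $\zeta_t^{[k]}=\zeta_t^{a_k(t),b_k(t)}$ and $\zeta_t^{[-1]}=0$. By
(\ref{class}), $|\zeta_t-\zeta_t^{[k]}|_\infty\le4\kappa^kG_t$. Centering and
rescaling the differences $\zeta_t^{[k]}-\zeta_t^{[k-1]}$, we obtain
\[
\zeta_t-E\zeta_t=C_0J^{1/p}\sum_{k\ge0}\kappa^k\xi_t^{[k]},\qquad
C_0=8\kappa^{-1}(1+EG_0),
\]
where each $(\xi_t^{[k]})_t$ is stationary and centered, with
$|\xi_t^{[k]}|_p\le G_t$. Fix $k$, and write $\xi_t=\xi_t^{[k]}$,
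$\Lambda=\kappa^{-k}$ and $U_{i,j}=\sum_{t=i+1}^j\xi_t$. Since
$\sum_k\kappa^{k/2}<\infty$, it suffices to prove that
\begin{equation}\label{goal}
E|U_{0,T}|_p^2\le C\Lambda T .
\end{equation}

For $m\ge0$, let $I^-_{i}=1\{N_{i-m,i}\ge k\}$ and
$I^+_{j}=1\{N_{j,j+m}\ge k\}$. If $I_i^-=1$, then $a_k(t)\ge i-m$ for all $t>i$.
If $I_j^+=1$, then $b_k(t)\le j+m$ for all $t\le j$. Consequently,
$\xi_tI_i^-$ is $\F_{i-m}^\infty$-measurable for $t>i$; $\xi_tI_j^+$ is
$\F_{-\infty}^{j+m}$-measurable for $t\le j$; and $\xi_tI_i^-I_j^+$ is
$\F_{i-m}^{j+m}$-measurable for $i<t\le j$. Since
$1\{N<k\}\le\Lambda\kappa^N$, either indicator $I$ satisfies
\begin{equation}\label{bad}
E[G_tG_{t'}(1-I)]\le\Lambda e_m\quad\text{for all }t,t' .
\end{equation}

Choose an integer $K$ with $81K^{-\eta}\le1/2$. For $l\ge0$, put $n_l=K^l$,
$m_l=\lfloor n_l/3\rfloor$ and
\[
x_l=\frac{\Phi_{\alpha_{m_l}}(|U_{0,n_l}|_p)}{n_l},\qquad
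y_l=\frac{E|U_{0,n_l}|_p^2}{n_l},\qquad
\varepsilon_l=n_l(\Gamma_{m_l}+\Lambda e_{m_l}).
\]
All these quantities are finite. Cauchy's condensation argument gives
$\sum_l\varepsilon_l\le C\Lambda$. It also gives
$\alpha_{m_l}\le\Gamma_{m_l}\le C/n_l$, so that
$\sum_l\alpha_{m_l}^\eta<\infty$.

\medskip\noindent\textsc{Step 2 (Contraction of the tails).}
We show that
\begin{equation}\label{rec1}
x_{l+1}\le\tfrac12x_l+C(\varepsilon_l+\alpha_{m_l}^\eta y_l).
\end{equation}
Write $n=n_l$, $m=m_l$ and $\alpha=\alpha_m$. For $1\le i\le K$, let
$W_i=|U_{(i-1)n,in}|_p$ and $W_i'=W_iI^-_{(i-1)n}I^+_{in}$. Separating a largest
$W_i'$ and its neighbors from the others gives
\begin{equation}\label{split}
|U_{0,Kn}|_p\le3\max_iW_i'+K\max_{|i-j|\ge2}(W_i'\wedge W_j')
+\sum_i(W_i-W_i').
\end{equation}
Let $F(x)=P(W_1>x)$. We have $W_1^2\le n\sum_{t=1}^nG_t^2$, and the functional
$W\mapsto\int_0^\alpha\q_W$ is monotone, homogeneous and subadditive. Therefore
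\begin{equation}\label{es}
\int_0^\infty2x\min\{F(x),\alpha\}\,dx=\int_0^\alpha\q_{W_1}(u)^2du
\le n^2\Gamma_m .
\end{equation}

Considering $u\ge\alpha$ and $u<\alpha$ separately shows that
$\phi_\alpha(Ku)\le K^{1-\eta}\phi_\alpha(u)+K\min(u,\alpha)$. The union bound
and (\ref{es}) thus give
\[
\Phi_\alpha\big(\max_iW_i'\big)\le K^{1-\eta}nx_l+Kn^2\Gamma_m .
\]
If $|i-j|\ge2$, then $W_i'$ and $W_j'$ depend on stretches of data at least
$n-2m\ge m$ apart. Hence
\[
P(W_i'\wedge W_j'>x)\le\min\{F(x),F(x)^2+\alpha\}
\le F(x)^2+\min\{F(x),\alpha\}.
\]
As $\eta\le1/2$, we have $\phi_\alpha(F^2)\le\alpha^\eta F$, and so
\[
\Phi_\alpha(W_i'\wedge W_j')\le\alpha^\eta ny_l+n^2\Gamma_m .
\]
Finally, (\ref{bad}) gives
$\Phi_\alpha(W_i-W_i')\le E(W_i-W_i')^2\le2n^2\Lambda e_m$. Applying (\ref{Phi})
to (\ref{split}), we obtain
\[
\Phi_\alpha(|U_{0,Kn}|_p)\le81K^{1-\eta}nx_l+Cn(\varepsilon_l+\alpha^\eta y_l).
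\]
Divide by $Kn$ and use $\alpha_{m_{l+1}}\le\alpha$ to get (\ref{rec1}).

\medskip\noindent\textsc{Step 3 (Expansion of the norm).}
We show that
\begin{equation}\label{rec2}
y_l\le C+C\sum_{j<l}(x_j+\varepsilon_j).
\end{equation}
The function $\psi(x)=|x|_p^2/2$ is convex and continuously differentiable, with
$\nabla\psi(0)=0$. For $x\ne0$, differentiation and H\"older's inequality give
\[
0\le h\tr\nabla^2\psi(x)h\le(p-1)|x|_p^{2-p}\sum_i|x_i|^{p-2}h_i^2
\le p|h|_p^2 .
\]
Hence $|\nabla\psi(x)-\nabla\psi(x')|_{p'}\le p|x-x'|_p$. Let $T=n_l$. Put
$\Psi_t=\nabla\psi(U_{0,t})$ for $t\ge1$, and $\Psi_t=0$ for $t\le0$. Then
\begin{equation}\label{taylor}
E\psi(U_{0,T})\le\sum_{t=1}^TE[\Psi_{t-1}\tr\xi_t]+\frac p2TEG_0^2 .
\end{equation}

For $1\le t\le T$, let $t(j)=n_j(\lceil t/n_j\rceil-2)$. Then $t(0)=t-2$,
$t(l)<0$, and $0<t(j)-t(j+1)\le2Kn_j$. We telescope:
\[
\Psi_{t-1}=(\Psi_{t-1}-\Psi_{t-2})+\sum_{j<l}(\Psi_{t(j)}-\Psi_{t(j+1)}).
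\]
The first difference contributes at most $pTEG_0^2$ to (\ref{taylor}).

Fix $j<l$, and write $n=n_j$, $m=m_j$ and $\alpha=\alpha_m$. On each of the
$T/n$ blocks $in<t\le(i+1)n$, both $t(j)=(i-1)n$ and $t(j+1)$ are constant. Such
a block contributes $E[D\tr U]$, where $D=\Psi_{t(j)}-\Psi_{t(j+1)}$ and
$U=U_{in,(i+1)n}$. The norm $|D|_{p'}$ is at most $p$ times the sum of the
$\ell^p$ norms of at most $2K$ block sums of length $n$. By (\ref{Phi}) and
stationarity, $\Phi_\alpha(|D|_{p'})\le Cnx_j$.

Put $D'=DI^+_{(i-1)n}$ and $U'=UI^-_{in}$. By Step~1, these vectors are
measurable with respect to $\F_{-\infty}^{(i-1)n+m}$ and $\F_{in-m}^\infty$,
respectively. Lemma~\ref{l:cov} gives
\[
|E[(D')\tr U']-(ED')\tr EU'|\le Cnx_j .
\]
By (\ref{bad}), $|E[D\tr U]-E[(D')\tr U']|\le Cn^2\Lambda e_m$. Since $EU=0$ and
$G\ge1$, (\ref{bad}) also gives $|EU'|_p\le n\Lambda e_m$, while
$|ED'|_{p'}\le Cn$. Therefore $|E[D\tr U]|\le Cn(x_j+\varepsilon_j)$. Summing
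over the blocks and over $j$ proves (\ref{rec2}).

\medskip\noindent\textsc{Step 4 (Conclusion).}
Summing (\ref{rec1}) and using $x_0\le EG_0^2$, we find that
$\sum_{j\le l}x_j\le C\Lambda+C\sum_{j<l}\alpha_{m_j}^\eta y_j$. By (\ref{rec2}),
$y_l$ obeys a bound of the same form. The discrete Gronwall inequality gives
\[
y_l\le C\Lambda\exp\Big(C\sum_j\alpha_{m_j}^\eta\Big)\le C\Lambda .
\]
This is (\ref{goal}) for $T=K^l$. For general $T$, expand $T$ in base $K$ and
use stationarity and the triangle inequality:
$(E|U_{0,T}|_p^2)^{1/2}\le K\sum_{l:n_l\le T}(C\Lambda n_l)^{1/2}
\le C(\Lambda T)^{1/2}$.
\end{proof}

\subsection{Asymptotic Distribution Theory}\label{app:an}

For distinct $\theta,\theta'\in\Theta_0$, define
\[
\zeta_t(\theta,\theta')=\frac1{\|\theta-\theta'\|}\int_0^1
\Pi^{ug_\theta+(1-u)g_{\theta'}}[g_{\theta,t}-g_{\theta',t}]\,du .
\]
This sequence belongs to $\cC$. Its approximants are obtained by using the
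finite-window smoothing distributions in the same formula.

\begin{lemma}\label{l:rep}
(i) The limit $H$ exists, and
$H(\theta')-H(\theta)=\|\theta-\theta'\|E\zeta_0(\theta,\theta')$. The process
$\Xi_T(\theta)=L_{0,T}(\theta)-L_{0,T}(\ts)+TH(\theta)$ is continuous on
$\Theta_0$, and
\begin{equation}\label{rep}
\bigg|\frac{\Xi_T(\theta)-\Xi_T(\theta')}{\|\theta-\theta'\|}
-\sum_{t=1}^T\{\zeta_t(\theta,\theta')-E\zeta_t(\theta,\theta')\}\bigg|\le B_T .
\end{equation}
(ii) As $v\to0$, $\zeta_0(\ts+v,\ts)-v\tr\Delta_0/\|v\|\to0$ in $L^2$.
\end{lemma}

\begin{proof}
We have $L_{0,T}(\theta)-L_{0,T}(\ts)=\log\Pi_{0,T}[\exp\sum_{t=1}^T
g_{\theta,t}]$. For fixed data the exponent is bounded. We may therefore
differentiate in $u$ along the tilts $ug_\theta+(1-u)g_{\theta'}$, which gives
\[
L_{0,T}(\theta)-L_{0,T}(\theta')
=\|\theta-\theta'\|\sum_{t=1}^T\zeta_t^{0,T}(\theta,\theta').
\]
This identity and (\ref{boundary}) give the formula for $H$ and (\ref{rep}).
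Both $L_{0,T}$ and $H$ are Lipschitz on $\Theta_0$, with constants
$\sum_{t=1}^TG_t$ and $EG_0$. This proves (i).

By Assumption~\ref{a:lip}(ii), the absolute continuity in
Lemma~\ref{l:forget}(iii), and bounded convergence, almost surely
\begin{equation}\label{diff}
\Pi\big[|g_{\ts+v,t}-v\tr\dot g_t|\big]=o(\|v\|)\quad\text{for every }t .
\end{equation}
By the continuity in Lemma~\ref{l:forget}(iii), replacing $\Pi^{ug_{\ts+v}}$ by
$\Pi$ changes the integral of $g_{\ts+v,0}$ by $o(\|v\|)$, uniformly in $u$. So
the convergence in (ii) holds almost surely. It holds in $L^2$ because the
difference is bounded by $2G_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:louis}]
Let $g=g_{\ts+v}$. The derivative of $\Pi^{wg}_{-n,n}[g_0]$ in $w\in[0,1]$ is
the sum over $-n<k\le n$ of the covariances of $g_0$ and $g_k$ under
$\Pi^{wg}_{-n,n}$. By Lemma~\ref{l:forget}(ii), these are bounded by
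$2\|v\|^2G_0G_k\rho^{(k)}$, where $\rho^{(k)}$ is $\rho_{0,k-1}$ for $k\ge1$,
$\rho_{k,-1}$ for $k\le-1$, and $1$ for $k=0$. By Lemma~\ref{l:sum},
$\sum_kE[G_0G_k\rho^{(k)}]<\infty$. The same bound shows that the series $\cM$
converges absolutely. Integrate twice in the tilt parameter, let $n\to\infty$ by
dominated convergence, and use Lemma~\ref{l:rep}(i). The result is
\[
-H(\ts+v)=E\,\Pi[g_0]+\int_0^1(1-w)\sum_{k\in\mathbb Z}
E\Cov_{\Pi^{wg}}(g_0,g_k)\,dw .
\]
For fixed $k$ and $w$, (\ref{diff}) and Lemma~\ref{l:forget}(iii) show that the
covariance is $v\tr\Cov_\Pi(\dot g_0,\dot g_k)v+o(\|v\|^2)$ almost surely.
Dominated convergence gives the expansion. At a local minimum, its linear term
vanishes and its quadratic term is positive semi-definite, which gives the last
assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lan}]
By Lemma~\ref{l:rep}, $H(\ts+v)=-v\tr E\Delta_0+o(\|v\|)$, so
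Assumption~\ref{a:quad} forces $E\Delta_0=0$. For every unit vector $u$, the
sequence $(u\tr\Delta_t)$ is in $\cC$. Lemma~\ref{l:clt} and the
Cram\'er--Wold device give (a).

For (b), fix $\epsilon\le\delta$. For $l\ge0$, let $\mathcal T_l$ be a
$2^{-l}\epsilon$-net in the ball $\|\theta-\ts\|\le\epsilon$, with at most
$(3\cdot2^l)^d$ points and $\mathcal T_0=\{\ts\}$. Let $\theta^{(l)}$ be a point
of $\mathcal T_l$ nearest to $\theta$. There are at most $(3\cdot2^j)^{2d}$
pairs $(\theta^{(j)},\theta^{(j-1)})$, each at distance at most
$3\cdot2^{-j}\epsilon$. Use (\ref{rep}), (\ref{boundary}) and Lemma~\ref{l:max}
with $p=4d$. The largest increment of $\Xi_T$ over these pairs then has $L^2$
norm at most $C2^{-j/2}\epsilon\sqrt T$. Summing over $j>l$ and using continuity
of $\Xi_T$,
\begin{equation}\label{chain}
\Big\|\sup_{\|\theta-\ts\|\le\epsilon}|\Xi_T(\theta)-\Xi_T(\theta^{(l)})|
\Big\|_{L^2}\le C2^{-l/2}\epsilon\sqrt T .
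\end{equation}

Let $R_T(\theta)=\Xi_T(\theta)-(\theta-\ts)\tr\sum_{t=1}^T\Delta_t$. Since
$\sum_{t=1}^T\Delta_t$ has $L^2$ norm $O(\sqrt T)$, (\ref{chain}) holds for
$R_T$ too. The sequence
$\frac12\{\zeta_t(\ts+v,\ts)-v\tr\Delta_t/\|v\|\}$ is in $\cC$. Hence
(\ref{rep}), (\ref{boundary}) and Lemmas \ref{l:clt}(ii) and \ref{l:rep}(ii)
give
\[
\sup_{\|v\|\le\epsilon_T}\|R_T(\ts+v)\|_{L^2}=o(\epsilon_T\sqrt T).
\]
Take $\epsilon=\epsilon_T$. For fixed $l$, the maximum of $|R_T|$ over
$\mathcal T_l$ is then $o(\epsilon_T\sqrt T)$ in $L^2$. Letting $T\to\infty$ and
then $l\to\infty$ in (\ref{chain}) extends this to the supremum over the ball.
Finally, $TH(\ts+v)=\frac T2v\tr Vv+o(T\epsilon_T^2)$ uniformly on the ball,
which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $\hat h=\sqrt T(\hat\theta_T-\ts)$. Choose $c_2>0$ and
$\epsilon_0\in(0,\delta/2]$ such that $H(\ts+v)\ge c_2\|v\|^2$ for
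$\|v\|\le\epsilon_0$. For large $T$, (\ref{mle}) gives
$L_{0,T}(\hat\theta_T)\ge L_{0,T}(\ts)-1$. If
$\|\hat\theta_T-\ts\|\le\epsilon_0$ and $2^{j-1}<\|\hat h\|\le2^j$, it follows
that $\Xi_T(\hat\theta_T)\ge c_24^{j-1}-1$. Apply (\ref{chain}) with $l=0$ and
$\epsilon=2^j/\sqrt T$. By Markov's inequality, this event has probability at
most $C2^{-j}$ for all large $j$. Summing over $j$ and using consistency shows
that $\hat h=O_P(1)$.

Let $\tilde h=V^{-1}T^{-1/2}\sum_{t=1}^T\Delta_t$, which is also $O_P(1)$. By
(\ref{mle}) and Theorem~\ref{t:lan}(b),
\[
-o(1)\le L_{0,T}(\ts+\hat h/\sqrt T)-L_{0,T}(\ts+\tilde h/\sqrt T)
=-\tfrac12(\hat h-\tilde h)\tr V(\hat h-\tilde h)+o_P(1).
\]
Thus $\hat h-\tilde h=o_P(1)$, and Theorem~\ref{t:lan}(a) gives the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:se}]
Let $\hat v=\hat\theta_T-\ts$. Then $\sqrt b\,\hat v=o_P(1)$, so we may work on
the event $\|\hat v\|\le\epsilon$. All evaluation points lie within $3\epsilon$
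of $\ts$. At this radius the remainder in Theorem~\ref{t:lan}(b) is
$o_P(T\epsilon^2)$, because $\epsilon\sqrt T\to\infty$. The second difference of
the quadratic part is $-T\epsilon^2V_{jk}$. Hence $\hat V\to V$.

Let $D_i=b^{-1/2}\sum_{t=(i-1)b+1}^{ib}\Pi_{(i-1)b,ib}[\dot g_t]$, which is
$\F_{(i-1)b}^{ib}$-measurable. Apply Theorem~\ref{t:lan}(b) to each block, with
sample size $b$ and radius $2\epsilon$, and use (\ref{boundary}). This gives
\[
\|\hat D_i-D_i\|\le\sqrt b\,\|V\hat v\|+R_i',
\]
where the $R_i'$ are identically distributed and $E(R_1')^2\to0$. Thus
$n^{-1}\sum_i\|\hat D_i-D_i\|^2=o_P(1)$. It remains to prove that
$n^{-1}\sum_i(u\tr D_i)^2\to u\tr\Sigma u$ for each $u\in\R^d$.

By Theorem~\ref{t:lan}(a) and (\ref{boundary}),
$u\tr D_1\Rightarrow\mathcal N(0,u\tr\Sigma u)$ and
$E(u\tr D_1)^2\to u\tr\Sigma u$. So $(u\tr D_1)^2$ is uniformly integrable as
$b\to\infty$. For fixed $x>0$, (\ref{rio}) bounds the variance of
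$n^{-1}\sum_i\min\{(u\tr D_i)^2,x\}$ by $x^2(3/n+4\alpha_b)$, which tends to
zero. Uniform integrability allows us to let $x\to\infty$, completing the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:pps}]
Assumption~\ref{a:mix} holds by Remark~\ref{r:dmr}. Dominated convergence makes
$\cK$ twice continuously differentiable, so Assumption~\ref{a:quad} follows from
Proposition~\ref{p:louis}. Finally,
$\nabla L_{0,T}(\ts)=\sum_{t=1}^T\Pi_{0,T}[\dot g_t]$. By (\ref{boundary}), this
differs from $\sum_{t=1}^T\Delta_t$ by $o_P(\sqrt T)$.
\end{proof}

\begin{proof}[Details for the quantile model in Example \ref{ex:ver}]
The events $\{Y_0=\beta_s\tr\tilde X_{-1}\}$ are null, which gives
Assumption~\ref{a:lip}(ii). Let $w_s=\Pi(S_0=s)$. As $E\|X_0\|^2<\infty$, $\cK$
is the sum of a twice continuously differentiable function and
\[
\sum_s\sigma_s^{-1}E[w_s\chi_\tau(Y_0-\beta_s\tr\tilde X_{-1})].
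\]
Fix all data other than $Y_0=y$, and let $\varphi(y)$ be the conditional
density. The function $y\mapsto\Pi_{-n,n}(S_0=s)$ is continuous. Since $f_{\ts}$
is everywhere positive, the bounds of Lemma~\ref{l:forget}(i) hold for every
$y$. They show that this function is within $2(\rho_{-n,-1}+\rho_{1,n})$ of
$w_s(y)$, and this bound does not involve $y$. So $w_s(y)$ is continuous. It
follows that $z\mapsto\int w_s(y)\chi_\tau(y-z)\varphi(y)\,dy$ has first
derivative bounded by one, and bounded continuous second derivative
$w_s(z)\varphi(z)$. Dominated convergence now permits two differentiations in
$\beta_s$.
\end{proof}

\subsection{Sharpness}\label{app:sharp}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
\textsc{Step 1 (The data).}
For $u\in(0,1)$, let $n(u)=\#\{n\ge0:\bar\alpha_n>u\}$. This is a positive
integer, and $\int_0^1n(u)\q(u)^2du=\infty$. Take a Poisson process of points
$(j,u)\in\mathbb Z\times(0,1)$, with intensity $du/\{3n(u)\}$ for each $j$, and
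give the points independent symmetric signs. The point $(j,u)$ \emph{covers} the
dates $j,\dots,j+n(u)-1$. The marks $u$ of the points covering a given date form
a Poisson process with intensity $1/3$ on $(0,1)$. The covering point with the
smallest mark \emph{owns} the date. Let $Z_t=\pm\q(u)/2$, using the sign and
mark of the owner of $t$, and let $Z_t=0$ if $t$ is not covered. Let $(Y_t)$ be
i.i.d.\ with values $\pm1$ and mean $1/2$, independent of everything else.

The expected number of points covering both $0$ and $n$ is at most
$\bar\alpha_n/3$, since their marks satisfy $u<\bar\alpha_n$. If these points
are deleted, $X_{-\infty}^0$ and $X_n^\infty$ become independent. The deletion
changes their joint law, and each of the two marginal laws, by at most
$\bar\alpha_n/3$ in total variation. So the $\beta$-mixing coefficient, and
hence $\alpha_n$, is at most $\bar\alpha_n$.

\medskip\noindent\textsc{Step 2 (The assumptions).}
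The function $f_\theta$ is positive, bounded and smooth, so Assumptions
\ref{a:pos} and \ref{a:cons} hold. Assumption~\ref{a:lip} holds with
$g_\theta=\log\{1+s'\tanh(\theta z)\}$ and $G=\max(1,2|z|)$. Since
$P(G_0>\q(u))\le u/3$, we have $\q_G\le\q$. The rows of $M_t^\theta$ are equal,
and
\[
L_{0,T}(\theta)=\sum_{t=1}^T\log\tfrac12\{1+\tfrac12Y_t\tanh(\theta Z_{t-1})\}.
\]
By the symmetry of $Z_0$,
\[
\bar\ell(0)-\bar\ell(\theta)=H(\theta)
=-\tfrac12E\log\{1-\tfrac14\tanh^2(\theta Z_0)\}.
\]
Thus $\Theta_\ast=\{0\}$, and Assumption~\ref{a:quad} holds with $V=EZ_0^2/4$.

\medskip\noindent\textsc{Step 3 (Failure of the rate).}
Suppose $\sqrt T\hat\theta_T=O_P(1)$. Then $L_{0,T}'(\hat\theta_T)=0$ with
probability tending to one, and
$\sup_\theta|L_{0,T}''(\theta)|\le C\sum_{t=1}^TZ_{t-1}^2=O_P(T)$. Hence
$L_{0,T}'(0)=\frac12\sum_{t=1}^TY_tZ_{t-1}=O_P(\sqrt T)$. The sum
$\sum_{t=1}^T(Y_t-\frac12)Z_{t-1}$ has variance $O(T)$. It follows that
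$W_T:=\sum_{t=0}^{T-1}Z_t=O_P(\sqrt T)$.

Given the unsigned points, $W_T$ is a weighted sum of independent signs. Its
conditional variance is $\sigma_T^2=\frac14\sum_{(j,u)}\q(u)^2O_T(j,u)^2$, where
$O_T(j,u)$ is the number of dates in $\{0,\dots,T-1\}$ owned by $(j,u)$. A point
with mark $u$ that is added to the process owns $n(u)e^{-u/3}$ dates on average.
Fix $u_0>0$ and keep only the points with $u>u_0$ and $0\le j\le T-n(u_0)$, all
of whose dates lie in the sample. The ergodic theorem, the Mecke formula for
Poisson processes, and Jensen's inequality give
\[
\liminf_{T\to\infty}\frac{\sigma_T^2}T\ge
\frac14\int_{u_0}^1\q(u)^2\{n(u)e^{-u/3}\}^2\frac{du}{3n(u)}
\quad\text{almost surely}.
\]
The right-hand side diverges as $u_0\to0$, so $\sigma_T^2/T\to\infty$ almost
surely. The conditional fourth moment of $W_T$ is at most $3\sigma_T^4$. The
Paley--Zygmund inequality therefore gives $P(W_T^2\ge\sigma_T^2/2)\ge1/12$. This
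contradicts $W_T=O_P(\sqrt T)$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Ailliot and P\`ene(2015)]{ap}
Ailliot, P. and F. P\`ene (2015). Consistency of the maximum likelihood estimate
for non-homogeneous Markov-switching models. \emph{ESAIM Probab. Stat.} 19,
268--292.

\bibitem[Andrews and Pollard(1994)]{andpol}
Andrews, D. W. K. and D. Pollard (1994). An introduction to functional central
limit theorems for dependent stochastic processes. \emph{Int. Stat. Rev.} 62,
119--132.

\bibitem[arXiv:2612.26461(2026)]{emp}
arXiv:2612.26461 (2026). The empirical process of strongly mixing data.
Preprint.

\bibitem[Bickel et~al.(1998)]{brr}
Bickel, P. J., Y. Ritov and T. Ryd\'en (1998). Asymptotic normality of the
maximum-likelihood estimator for general hidden Markov models. \emph{Ann.
Statist.} 26, 1614--1635.

\bibitem[Bigot(2023)]{bigot}
Bigot, A. (2023). Central limit theorem under the Dedecker--Rio condition in
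some Banach spaces. arXiv:2307.01564.

\bibitem[Bradley(1997)]{bradley}
Bradley, R. C. (1997). On quantiles and the central limit question for strongly
mixing sequences. \emph{J. Theoret. Probab.} 10, 507--555.

\bibitem[Bradley and Bryc(1985)]{bb}
Bradley, R. C. and W. Bryc (1985). Multilinear forms and measures of dependence
between random variables. \emph{J. Multivariate Anal.} 16, 335--367.

\bibitem[Dedecker and Merlev\`ede(2015)]{dedmer}
Dedecker, J. and F. Merlev\`ede (2015). Moment bounds for dependent sequences in
smooth Banach spaces. \emph{Stochastic Process. Appl.} 125, 3401--3429.

\bibitem[Dehling and Philipp(1982)]{dp}
Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly
dependent vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.

\bibitem[Diebold et~al.(1994)]{diebold}
Diebold, F. X., J.-H. Lee and G. C. Weinbach (1994). Regime switching with
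time-varying transition probabilities. In C. Hargreaves (ed.),
\emph{Nonstationary Time Series Analysis and Cointegration}. Oxford University
Press.

\bibitem[Douc and Moulines(2012)]{dm12}
Douc, R. and E. Moulines (2012). Asymptotic properties of the maximum likelihood
estimation in misspecified hidden Markov models. \emph{Ann. Statist.} 40,
2697--2732.

\bibitem[Douc et~al.(2011)]{dmov}
Douc, R., E. Moulines, J. Olsson and R. van Handel (2011). Consistency of the
maximum likelihood estimator for general hidden Markov models. \emph{Ann.
Statist.} 39, 474--513.

\bibitem[Douc et~al.(2004)]{dmr04}
Douc, R., E. Moulines and T. Ryd\'en (2004). Asymptotic properties of the
maximum likelihood estimator in autoregressive models with Markov regime.
\emph{Ann. Statist.} 32, 2254--2304.

\bibitem[Doukhan et~al.(1994)]{dmr94}
Doukhan, P., P. Massart and E. Rio (1994). The functional central limit theorem
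for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}
30, 63--82.

\bibitem[Doukhan et~al.(1995)]{dmr95}
Doukhan, P., P. Massart and E. Rio (1995). Invariance principles for absolutely
regular empirical processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}
31, 393--427.

\bibitem[Farcomeni(2012)]{farcomeni}
Farcomeni, A. (2012). Quantile regression for longitudinal data based on latent
Markov subject-specific parameters. \emph{Stat. Comput.} 22, 141--152.

\bibitem[Filardo(1994)]{filardo}
Filardo, A. J. (1994). Business-cycle phases and their transitional dynamics.
\emph{J. Bus. Econom. Statist.} 12, 299--308.

\bibitem[Hamilton(1989)]{hamilton}
Hamilton, J. D. (1989). A new approach to the economic analysis of nonstationary
time series and the business cycle. \emph{Econometrica} 57, 357--384.

\bibitem[Huang et~al.(2026)]{hly}
Huang, Y., C. Li and Q. Yao (2026). Estimation and inference for latent Markov
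models by Fourier recursions. arXiv:2609.07392.

\bibitem[Ibragimov and Linnik(1971)]{il}
Ibragimov, I. A. and Yu. V. Linnik (1971). \emph{Independent and Stationary
Sequences of Random Variables}. Wolters-Noordhoff.

\bibitem[Jensen(2011)]{jensen}
Jensen, J. L. (2011). Asymptotic normality of M-estimators in nonhomogeneous
hidden Markov models. \emph{J. Appl. Probab.} 48A, 295--306.

\bibitem[Kasahara and Shimotsu(2019)]{ks}
Kasahara, H. and K. Shimotsu (2019). Asymptotic properties of the maximum
likelihood estimator in regime switching econometric models. \emph{J.
Econometrics} 208, 442--467.

\bibitem[Leroux(1992)]{leroux}
Leroux, B. G. (1992). Maximum-likelihood estimation for hidden Markov models.
\emph{Stochastic Process. Appl.} 40, 127--143.

\bibitem[Li and Liu(2023)]{liliu}
Li, C. and Y. Liu (2023). Asymptotic properties of the maximum likelihood
estimator in regime-switching models with time-varying transition probabilities.
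\emph{Econom. J.} 26, 67--87. arXiv:2010.04930.

\bibitem[Louis(1982)]{louis}
Louis, T. A. (1982). Finding the observed information matrix when using the EM
algorithm. \emph{J. Roy. Statist. Soc. B} 44, 226--233.

\bibitem[Mevel and Finesso(2004)]{mf}
Mevel, L. and L. Finesso (2004). Asymptotical statistics of misspecified hidden
Markov models. \emph{IEEE Trans. Automat. Control} 49, 1123--1132.

\bibitem[Pouzo et~al.(2022)]{pps}
Pouzo, D., Z. Psaradakis and M. Sola (2022). Maximum likelihood estimation in
Markov regime-switching models with covariate-dependent transition
probabilities. \emph{Econometrica} 90, 1681--1710.

\bibitem[Pouzo et~al.(2025)]{pps25}
Pouzo, D., Z. Psaradakis and M. Sola (2025). On the robustness of mixture models
in the presence of hidden Markov regimes with covariate-dependent transition
probabilities. \emph{Econometric Theory}.

\bibitem[Rio(2017)]{rio}
Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}.
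Springer.

\bibitem[van~der Vaart(1998)]{vdv}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

\bibitem[White(1982)]{white}
White, H. (1982). Maximum likelihood estimation of misspecified models.
\emph{Econometrica} 50, 1--25.

\bibitem[Yonekura et~al.(2021)]{ybs}
Yonekura, S., A. Beskos and S. S. Singh (2021). Asymptotic analysis of model
selection criteria for general hidden Markov models. \emph{Stochastic Process.
Appl.} 132, 164--191. arXiv:1811.11834.

\end{thebibliography}
}

\end{document}
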